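# The price of locality: How far local tolls fall behind global tolls in congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A toll in an atomic congestion game is *local* if it is designed from the latency function of its own edge alone. Tolls designed with global information guarantee a price of anarchy arbitrarily close to a known factor ρ, which no polynomial-time algorithm can beat unless P = NP. Computations for polynomials of degree up to six suggest that optimal local tolls do nearly as well. Does this hold in general? We show that it does not, and find the relation that replaces it. For polynomial latencies with nonnegative coefficients and arbitrary degree, the optimal local price of anarchy is at most ρ² times a factor polylogarithmic in ρ. The square is attained in the limit, at every value of ρ, by Bureau of Public Roads latencies of growing degree and capacity. At fixed degree and large capacity, local tolls lose twice as much as global ones to first order. For any latency with convex total cost, local tolls achieve a fixed power of ρ. Finally, the local and global guarantees for the class of all degree-d polynomials with nonnegative coefficients differ by the unbounded factor exp((κ+o(1))d/ln d), where κ = (1−ln 2) ln 2.

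---

The operator of a road or communication network usually knows how each link responds to traffic. She rarely knows where all the users are going, or which alternatives they would accept. Tolls that can be computed one link at a time are therefore attractive: they need no private data, and they remain valid when the demand changes.

Paccagnan, Chandan, Ferguson and Marden [1] showed that the best such tolls solve a linear program. For polynomial latencies of degree at most d = 1, …, 6, their price of anarchy exceeds that of globally designed tolls by only 0.6% to 10.3%. Paccagnan and Gairing [2] later proved that the global values are the best attainable in polynomial time, and read these numbers as evidence that local information almost suffices. Two questions remain:

- If global information guarantees a factor ρ, what can be guaranteed without it?
- On which latency functions is the missing information most costly?

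We study both in the model of [1]. A congestion game has finitely many users and edges, and user $i$ selects a set of edges $a_i$ from a given family. An edge $e$ with $u$ users has latency $\ell_e(u)>0$ and total cost $c_e(u)=u\ell_e(u)$. The system cost is the sum of the total costs. Each user minimizes the sum of $\ell_e+\tau_e$ over her edges, where the toll $\tau_e\ge0$ may depend on the load. A mechanism is *local* if $\tau_e$ is determined by $\ell_e$. Its price of anarchy is the worst ratio between the system cost of a Nash equilibrium and the minimum system cost.

**Main Contributions.**

- For polynomial latencies with nonnegative coefficients, locality at worst squares the guarantee, up to logarithmic factors. The exponent 2 cannot be lowered.
- For every latency with convex total cost, an explicit local toll achieves a fixed power of the global guarantee.
- On edges of large capacity with a fixed polynomial shape, local tolls lose twice as much as global tolls. Marginal cost tolls are then optimal among local tolls, to first order.
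- The small ratios computed in [1] grow without bound with the degree, and we determine their asymptotic growth rate.

**Review of Local and Global Tolling.** Global tolls were designed for affine latencies in [3] and for polynomials of degree at most $d$ in [4], where the guarantee is the Bell number $B_{d+1}$. The general case, with a matching hardness result, is settled in [2]. Optimal local tolls were obtained in [1], and a similar linear program was found independently in [5]. These works compare local and global guarantees numerically, for small degrees. We know of no earlier upper bound on the local optimum in terms of the global factor, and of no unbounded separation between them. Meir and Parkes [6] showed that marginal cost tolls become efficient on a fixed network as the population grows. Our large-capacity result is uniform over games and identifies the optimal first-order loss.

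Three of our tools have precedents. The edge-by-edge inequality behind the upper bounds is the smoothness condition [7], in the form used in [1, 5]. The lower-bound games come from the dual of that condition, and extend the load-balancing instances of [8, 9] whose relevance to tolls was noted in [1]. Our toll obeys a recursion similar to that of [2], with their globally computed parameter replaced by an estimate made from the current load.

## Results

Call $\ell$ *semi-convex* if $c(u)=u\ell(u)$ is convex on $\{0,1,2,\dots\}$. From now on, *polynomial* means a nonzero polynomial with nonnegative coefficients. Let $N_x$ be a Poisson variable of mean $x$, and put

$$\rho(\ell)=\sup_{v\in\{1,2,\dots\}}\frac{\mathbb E\,c(N_v)}{c(v)}.$$

For semi-convex $\ell$ and any $\varepsilon>0$, efficiently computable global tolls have price of anarchy at most $\rho(\ell)+\varepsilon$. Approximating the minimum system cost within a factor below $\rho(\ell)$ is NP-hard [2, Theorems 1 and 2].

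Let $\lambda(\ell)$ be the infimum, over local mechanisms, of the price of anarchy on games with any number of users in which all edges have latency $\ell$. Our lower bounds hold for pure Nash equilibria. Our upper bounds also hold for coarse correlated equilibria, and for games that mix different latencies, where the worst edge determines the bound. All proofs are in the supplementary material.

**What local tolls can guarantee.**

**Theorem 1.** *There is an absolute constant $C$ such that the following holds, where $\rho=\rho(\ell)$ and $\lambda=\lambda(\ell)$.*

*(i) If $\ell$ is semi-convex, then $\rho\le\lambda\le\rho^{C}$ and $\lambda\le C\rho^3(1+\ln\rho)^{12}$.*

*(ii) If $\ell$ is a polynomial of any degree, then $\lambda\le C\rho^2(1+\ln\rho)^{9}$.*

*(iii) If $\ell$ is a polynomial and $\rho<3/2$, then the marginal cost toll $\tau(u)=(u-1)(\ell(u)-\ell(u-1))$ has price of anarchy at most $1/(3-2\rho)$.*

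In particular, local tolls achieve a bounded price of anarchy on a class of semi-convex latencies exactly when $\rho$ is bounded on that class. The toll in parts (i) and (ii) makes each user perceive a weighted average of the marginal costs at the current load and at higher loads. The weights depend only on $\rho$.

**The square is attained.** The extremal examples are the Bureau of Public Roads (BPR) latencies $1+(x/K)^d$, where $K$ represents the capacity of the edge.

**Theorem 2.** *(i) Fix a nonconstant polynomial $q$ with $q(0)>0$. Let $\ell_K(x)=q(x/K)$ and $\gamma=\sup_{y>0}(yq(y))''/q(y)$. As $K\to\infty$,*

$$\rho(\ell_K)=1+\frac{\gamma+o(1)}{2K},\qquad \lambda(\ell_K)=1+\frac{\gamma+o(1)}{K}.$$

*The marginal cost toll attains the second expansion.*

*(ii) Let $\ell_K(x)=1+(x/K)^d$, where $K\to\infty$ and $d/\sqrt K\to\theta\in(0,\infty)$. Then*

$$\rho(\ell_K)\to e^{\theta^2/2},\qquad\lambda(\ell_K)\to e^{\theta^2}.$$

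*Pigou's toll $\tau(u)=u\ell_K'(u)$ attains the second limit.*

For the quartic latency $1+(x/K)^4$ we have $\gamma=5\cdot3^{3/4}$. The worst-case loss is then about $5.7/K$ with global tolls and $11.4/K$ with the best local tolls.

Theorems 1 and 2 together answer the first question for polynomials.

**Corollary.** *For $r>1$, let $\Lambda(r)$ be the supremum of $\lambda(\ell)$ over polynomials with $\rho(\ell)\le r$. Then*

$$r^2\le\Lambda(r)\le Cr^2(1+\ln r)^9,$$

*and $\Lambda(r)=r^2+O((r-1)^2)$ as $r\to1$.*

For the lower bound, let $e^{\theta^2/2}$ increase to $r$ in Theorem 2(ii).

**Local vs global tolls at high degree.** We now return to the comparison made in [1]. Let $\lambda_d$ be the optimal local price of anarchy over all polynomial latencies of degree at most $d$. The supremum of $\rho$ over this class is $B_{d+1}$.

**Theorem 3.** *As $d\to\infty$,*

$$\frac{\lambda_d}{B_{d+1}}=\exp\Big((\kappa+o(1))\frac d{\ln d}\Big),\qquad\kappa=(1-\ln2)\ln2\approx0.213 .$$

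The ratio is unbounded, but it is tiny compared with $B_{d+1}$. The worst case over this class is set by monomials, whose hard instances have optimal loads of one or two users per edge. The hard instances of Theorem 2 have large optimal loads that vary from edge to edge. A local toll cannot tell an edge that is overloaded from one that ought to be busy, and this is what produces the square.

## Discussion and Conclusions

The closeness of local and global tolls observed in [1] is not a general phenomenon. For polynomial latencies, the worst-case effect of locality is to square the guarantee, up to logarithmic factors. Theorem 2 also complements the finding of [1] that marginal cost tolls can be worse than no tolls. At large capacity, no local toll improves on them to first order.

The constant in Theorem 1 is large, and we have not optimized it. We do not know whether $\lambda\le\rho^2$ holds exactly for all polynomials. For general semi-convex latencies, we only place the best exponent as $\rho\to\infty$ between 2 and 3. Finally, our lower bounds use general congestion games with many users, so restricted network topologies may admit better local tolls.

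# Supplementary Material

Throughout, $\ell$ is semi-convex and $u,v$ are nonnegative integers. The marginal cost $b(u)=c(u)-c(u-1)$ is positive and nondecreasing. We set $b(0)=b(1)$.

## 1. Certificates and balanced pairs

For $F:\{1,2,\dots\}\to\mathbb R$, define

$$L_F(u,v)=c(u)-uF(u)+vF(u+1),$$

with $uF(u)=0$ at $u=0$. Call $F$ a *$\mu$-certificate* if $L_F(u,v)\le\mu c(v)$ for all $u,v$.

**Lemma 1.** *If $\ell$ has a $\mu$-certificate, it has a nondecreasing one. If every edge $e$ has a nondecreasing $\mu$-certificate $F_e$, then the tolls $F_e-\ell_e$ are nonnegative and have price of anarchy at most $\mu$, also for coarse correlated equilibria.*

*Proof.* Let $G(z)=\inf_{v\ge1}(\mu c(v)+z)/v$, which is nondecreasing. A function $F$ is a certificate exactly when $uF(u)-c(u)\ge0$ and $F(u+1)\le G(uF(u)-c(u))$ for all $u$.

Define $F^*(u+1)=G(z_u)$ recursively, where $z_u=uF^*(u)-c(u)$ and $z_0=0$. By induction $F^*\ge F$. Hence $z_u\ge0$ and $F^*$ is a certificate. It suffices to show that $z_u$ is nondecreasing. We have

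$$z_u-z_{u-1}=(u-1)\big(F^*(u)-F^*(u-1)\big)+F^*(u)-b(u),$$

where the first term is absent if $u=1$. At the first index $u$ with $z_u<z_{u-1}$, that term is nonnegative, so $\eta=b(u)-F^*(u)>0$. By induction, $F^*(k+1)\le F^*(k)$ and $z_{k+1}\le z_k-\eta$ for all $k\ge u$. This contradicts $z_k\ge0$.

For the second claim, $v=0$ gives $F_e\ge\ell_e$. Let $u_e$ and $v_e$ be the loads at an equilibrium and at an optimum. No user gains by switching to her optimal action, so monotonicity gives $\sum_eu_eF_e(u_e)\le\sum_ev_eF_e(u_e+1)$. Summing the certificate inequalities yields $\sum_ec_e(u_e)\le\mu\sum_ec_e(v_e)$. For coarse correlated equilibria, take expectations. ∎

Call a pair $(U,V)$ of nonnegative integer random variables *balanced* if $V$ takes finitely many values given each value of $U$, and

$$\mathbb E[V\mathbf 1_{U=u}]=(u+1)\,\mathbb P(U=u+1)\quad\text{for all }u.\tag{1}$$

**Lemma 2.** *If $(U,V)$ is balanced and $0<\mathbb E\,c(V)<\infty$, then $\lambda(\ell)\ge\mathbb E\,c(U)/\mathbb E\,c(V)$.*

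*Proof.* Conditioning on $U\le M$ and resetting $V$ to $0$ when $U=M$ preserves Eq. (1). Letting $M\to\infty$, we may therefore assume finite support. Since Eq. (1) is linear with integer coefficients, we may also assume rational probabilities.

Take $n\ge\max(U+V)$ users. Draw $(U,V)$, and then a uniformly random ordered pair $(A,A')$ of disjoint sets of users of sizes $U$ and $V$. For each outcome $(A,A')$, create a number of edges proportional to its probability. User $i$ has two actions: the edges with $i\in A$, and the edges with $i\in A'$.

Suppose everyone plays the first action. The fraction of all edges that user $i$ uses at load $u+1$ is $(u+1)\mathbb P(U=u+1)/n$. If she deviates, this fraction becomes $\mathbb E[V\mathbf 1_{U=u}]/n$, which is the same. All edges carry the same toll function, so she is indifferent and the profile is an equilibrium. Its cost per edge is $\mathbb E\,c(U)$, whereas the profile of second actions costs $\mathbb E\,c(V)$ per edge. ∎

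The pair $(N_v,v)$ is balanced, so $\lambda\ge\rho$. This includes the case $\rho=\infty$.

## 2. Proof of Theorem 1

Assume $\rho<\infty$. Let $\bar\rho=\max(\rho,3)$, and let $R>10$ solve $e^R=30R^3\bar\rho$. Then $R=O(1+\ln\rho)$. Define

$$I(x,y)=y\ln\frac yx-y+x,\qquad s(y)=\sqrt{\frac{2R}y}+\frac R{5y},\qquad S(w,y)=\int_w^ys(z)\,dz .$$

The function $\varphi(y)=ye^{-s(y)}$ is increasing, and $\varphi(1)<1<\varphi(R)$. Let $u_0\in(1,R)$ satisfy $\varphi(u_0)=1$. Set $x_u=\varphi(u)$ if $u>u_0$, and $x_u=0$ otherwise.

**The toll.** Start a walk at $u\ge1$. At position $j$, it moves to $j+1$ with probability $x_j/j$ and otherwise stops. It stops almost surely, since $\sum_j s(j)=\infty$. Let $Y_u$ be its final position, and put

$$F(u)=\mathbb E\,b(Y_u).$$

We show below that $F$ is finite. It is nondecreasing, it satisfies $F\ge b$, and $uF(u)=(u-x_u)b(u)+x_uF(u+1)$. Consequently, for all $u,v\ge 0$,

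$$L_F(u,v)=\big[c(u)+(v-u)b(u)\big]+(v-x_u)\big(F(u+1)-b(u)\big).\tag{2}$$

The bracket is at most $c(v)$ by convexity. To control the last term, define for real $x\ge0$

$$t(x)=\inf_{v>x}\frac{c(v)}{v-x}.$$

This function is nondecreasing, and $t(0)=c(1)$. For integers $v,k\ge0$ we have $c(v)\ge t(x)(v-x)_+$ and $t(k)\ge b(k+1)$. Our aim is to bound $F(u+1)/t(x_u)$.

**Lemma 3.** *For $w\ge1$, let $\beta=\sqrt{2R/w}$, $w^+=(1+\beta)w$ and $\delta(w)=R\beta/(8+2\beta)$. Then $\delta$ is decreasing, and:*

*(a) $I(\varphi(w),w)\le R-\delta(w)$.*

*(b) $I(w,w^+)\le R$ and $R+I(w,w^+)\le S(w,w^+)\le R^2$.*

*(c) If $y=w^{1-\alpha}(w^+)^\alpha$ with $0\le\alpha\le1$, then $\alpha S(w,w^+)\le S(w,y)+\delta(w)$.*

*Proof.* (a) For $s\ge0$ we have $(1+s/3)(s-1+e^{-s})\le s^2/2$. Indeed, the difference of the two sides vanishes to first order at $0$ and has second derivative $(1-(1+s)e^{-s})/3\ge0$. With $s=s(w)=\beta+\beta^2/10$, this gives

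$$\frac{I(\varphi(w),w)}R=\frac{2(s-1+e^{-s})}{\beta^2}\le\frac{(1+\beta/10)^2}{1+\beta/3+\beta^2/30}\le\frac{8+\beta}{8+2\beta}.$$

After cross-multiplying, the last inequality reads

$$8+\tfrac{18}5\beta+\tfrac{12}{25}\beta^2+\tfrac1{50}\beta^3\le8+\tfrac{11}3\beta+\tfrac35\beta^2+\tfrac1{30}\beta^3.$$

(b) First, $I(w,w^+)\le(w^+-w)^2/(2w)=R$. Let $\omega=\sqrt{1+\beta}$. For $y$ as in (c),

$$S(w,y)=\frac{4R}\beta(\omega^\alpha-1)+\frac{2R}5\,\alpha\ln\omega.\tag{3}$$

Thus $S(w,w^+)\le R(2+\beta/5)\le R^2$.

Now put $T=(\omega-1)/(\omega+1)$, so that $\ln\omega=2\operatorname{artanh}T$ and $\beta=4T/(1-T)^2$. Then

$$\frac{S(w,w^+)}R=2-2T+\frac45\operatorname{artanh}T=2-\frac65T+\sum_{i\ge1}\frac{4T^{2i+1}}{5(2i+1)},$$

$$\frac{I(w,w^+)}R=\frac{(1-T^2)^2\operatorname{artanh}T}{2T^2}-\frac{(1-T)^2}{2T}=1-\frac43T+\sum_{i\ge1}\frac{4T^{2i+1}}{(2i-1)(2i+1)(2i+3)}.$$

Since $(2i-1)(2i+3)\ge5$, comparing coefficients gives $R+I(w,w^+)\le S(w,w^+)$.

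(c) By Eq. (3), $\alpha S(w,w^+)-S(w,y)$ equals $4R/\beta$ times the gap between $\alpha\mapsto\omega^\alpha$ and its chord on $[0,1]$. That gap is at most one eighth of the largest second derivative, namely $\omega\ln^2\omega/8\le(\omega-1)^2/8$. The resulting bound is $R\beta/(2(\omega+1)^2)$, and $(\omega+1)^2\ge4+\beta$. ∎

The next two lemmas apply to every semi-convex latency with $\rho\le\bar\rho$.

**Lemma 4.** *If $1\le x\le y$ and $I(x,y)\le R$, then*

$$\mathbb P(N_x\ge\lceil y\rceil+1)\ge\frac{e^{-I(x,y)}}{11R^3}\qquad\text{and}\qquad t(\lceil y\rceil)\le e^{R-1+I(x,y)}\,t(x).$$

*When $x=1$, the second inequality also holds with $t(0)$ in place of $t(x)$.*

*Proof.* The theorem of [10] states that a binomial variable $X$ with parameters $(n,p)$ satisfies $\mathbb P(X\ge j)\ge\mathbb P(Z\ge\sqrt{2nH(j/n,p)})$ for integers $np<j<n$. Here $Z$ is standard normal and $H$ is the binary relative entropy. Taking $p=x/n$ and $n\to\infty$ gives, for integers $j>x$,

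$$\mathbb P(N_x\ge j)\ge\mathbb P\big(Z\ge\sqrt{2I(x,j)}\big)\ge\frac{e^{-I(x,j)}}{\sqrt{2\pi}\,\big(1+\sqrt{2I(x,j)}\big)},$$

where the last step is the standard lower bound on Mills' ratio.

Let $k=\lceil y\rceil$. We have $I(x,y)\ge I(1,y/x)$, and $I(1,z)>z$ for $z\ge e^2$, so $y/x\le R$. Since $\partial_yI=\ln(y/x)$, it follows that $I(x,k+1)\le I(x,y)+2\ln(2R)$. Moreover $1+\sqrt{2R+4\ln(2R)}\le R$. Taking $j=k+1$ proves the first inequality, because $4\sqrt{2\pi}<11$.

For an integer $v>x$, write $N_v=N_x+N'$ with independent summands. Then $(N_v-k)_+\ge N'\mathbf 1_{N_x\ge k}$, so

$$\bar\rho\,c(v)\ge\mathbb E\,c(N_v)\ge t(k)\,\mathbb E(N_v-k)_+\ge t(k)(v-x)\,\mathbb P(N_x\ge k).$$

Hence $\bar\rho\,t(x)\ge t(k)\mathbb P(N_x\ge k+1)$. Likewise,

$$\bar\rho\,t(0)=\bar\rho\,c(1)\ge t(k)\,\mathbb E(N_1-k)_+\ge t(k)\,\mathbb P(N_1\ge k+1).$$

Both claims follow from $11R^3\bar\rho\le e^{R-1}$. ∎

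Now fix $u\ge0$, and write

$$w=\max(u,u_0),\qquad Y=Y_{u+1},\qquad W=S(w,\max(Y,w)).$$

**Lemma 5.** *For all $a>0$ we have $\mathbb P(W\ge a)\le Re^{-a}$. Moreover,*

$$b(Y)\le e^{\nu R+1}\,e^{(1-R^{-2})W}\,t(x_u),\tag{4}$$

*with $\nu=3$ in general and $\nu=2$ if $\ell$ is a polynomial.*

*Proof.* If $u+1\le u_0$, then $Y=u+1$ and $W=0$. Otherwise $w\le u+1\le w+1$. Since $s$ is decreasing, for integers $y\ge u+1$,

$$\mathbb P(Y\ge y)=\exp\Big(-\sum_{j=u+1}^{y-1}s(j)\Big)\le e^{-S(u+1,y)}\le e^{s(u_0)-S(w,y)} .$$

As $e^{s(u_0)}=u_0<R$, the tail bound follows.

Let $w_0=w$ and $w_{n+1}=w_n^+$. Apply Lemma 4 first to $(\varphi(w),w)$, using Lemma 3(a), and then to each $(w_n,w_{n+1})$, using Lemma 3(b). This gives

$$t(\lceil w_n\rceil)\le M_n:=e^{2R-\delta(w)+S(w,w_n)-n}\,t(x_u).$$

If $Y\le w$, then $b(Y)\le M_0$ and Eq. (4) holds. Otherwise write $Y=w_n^{1-\alpha}w_{n+1}^\alpha$ with $\alpha\in[0,1]$, and let $S_n=S(w_n,w_{n+1})$.

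- If $\ell$ is a polynomial, then $g(y)=c(y+1)-c(y)$ has nonnegative coefficients, and $g(w_n)\le t(\lceil w_n\rceil)$. Hölder's inequality gives
$$b(Y)\le g(Y)\le g(w_n)^{1-\alpha}g(w_{n+1})^\alpha\le M_ne^{\alpha S_n}.$$
- In general, $I(w_n,Y)$ is convex in $\alpha$ and vanishes at $\alpha=0$. Hence it is at most $\alpha I(w_n,w_{n+1})\le\alpha S_n$. Lemma 4 then gives
$$b(Y)\le t(Y)\le e^RM_ne^{\alpha S_n}.$$

In both cases, Lemma 3(c) and $\delta(w_n)\le\delta(w)$ yield $b(Y)\le e^{\nu R+W-n}t(x_u)$. Finally, $W\le(n+1)R^2$ by Lemma 3(b). ∎

**The bounds with exponents 2 and 3.** The tail bound implies $\mathbb E\,e^{(1-R^{-2})W}\le R^3$. Hence $F(u+1)\le R^3e^{\nu R+1}t(x_u)$, and Eq. (2) gives

$$L_F(u,v)\le c(v)+(v-x_u)_+F(u+1)\le\big(1+R^3e^{\nu R+1}\big)c(v).$$

Substituting $e^R=30R^3\bar\rho$ and applying Lemma 1 proves part (ii) and the last bound of part (i).

**The bound $\lambda\le\rho^C$.** For $\rho\ge2$, this follows from the previous bound. If $\rho=1$, then $c$ is linear and $\lambda=1$. It therefore suffices to prove $\lambda\le1+O(\varepsilon)$ when $\varepsilon=\rho-1\in(0,1]$. In this range $\bar\rho=3$, so $R$ and all implied constants are absolute.

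Fix $u$. By Eq. (2), only $v>x_u$ needs attention. Let $a_k=b(k+1)-b(k)$ and $h(v)=\sum_{k\ge u}a_k(v-k)_+$. The bracket in Eq. (2) is at most $c(v)-h(v)$. Therefore

$$L_F(u,v)-c(v)\le\mathbb E\sum_{u\le k<Y}a_k\big[v-x_u-(v-k)_+\big]\le\mathbb E\big[(Y-x_u)(b(Y)-b(u))\big].\tag{5}$$

Consider the amplified cost $\hat c=c+h/\varepsilon$, with associated functions $\hat b$ and $\hat t$. Since $c-h$ is convex, Jensen's inequality gives, for every integer $j\ge1$,

$$\mathbb E\,h(N_j)-h(j)\le\mathbb E\,c(N_j)-c(j)\le\varepsilon c(j).$$

Thus $\mathbb E\,\hat c(N_j)\le3\hat c(j)$, and Lemma 5 applies to $\hat c$ with the same walk. Also $b(Y)-b(u)\le\varepsilon\hat b(Y)$.

From $s(y)\ge1/\sqrt y$ we get $\sqrt Y\le\sqrt w+W$ and $w-x_u\ge\sqrt w/2$. Hence $Y-x_u\le2(w-x_u)(1+W)^2$. By Lemma 5, the right side of Eq. (5) is therefore at most $O(\varepsilon)\,(w-x_u)\,\hat t(x_u)$.

It remains to check that $(w-x_u)\hat t(x_u)=O(c(v))$.

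- If $u\le u_0$, this quantity equals $u_0\hat c(1)=u_0c(1)\le Rc(v)$.
- If $u>u_0$, it is at most $\hat c(u)=c(u)$. Since $v>x_u$, we have $2c(v)\ge\mathbb E\,c(N_v)\ge c(u)\mathbb P(N_{x_u}\ge u)$. By Lemmas 3(a) and 4, this probability is at least $e^{-R}/(11R^3)$.

So $F$ is a $(1+O(\varepsilon))$-certificate, which completes part (i).

**Marginal cost tolls.** For a polynomial $\ell$ and $u\ge1$, we claim that

$$u\big(b(u+1)-b(u)\big)\le2\big(\mathbb E\,c(N_u)-c(u)\big)\le2(\rho-1)c(u).$$

By linearity, it suffices to prove the first inequality for $c(u)=u^p$. Its left side is then $2\sum_{m\ge1}\binom p{2m}u^{p-2m+1}$. The moment $\mathbb E N_u^p$ is the sum of $u^{\#\text{blocks}}$ over all partitions of a $p$-element set. The partition into singletons contributes $u^p$. Partitions with one block of size $2m$ and all other blocks singletons contribute $\binom p{2m}u^{p-2m+1}$. This proves the claim.

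Since $(v-u)b(u+1)\le c(v)-c(u)$, we obtain

$$vb(u+1)-ub(u)\le c(v)-(3-2\rho)c(u).$$

Thus $b/(3-2\rho)$ is a nondecreasing $1/(3-2\rho)$-certificate. Under the marginal cost toll users perceive $b$, and a common rescaling of perceived costs does not change the equilibria. This proves part (iii). ∎

## 3. Proof of Theorem 2

**A balanced pair.** Fix $\zeta\in(0,1)$ and let $m\to\infty$. Let $U$ have the negative binomial law determined by

$$(u+1)\,\mathbb P(U=u+1)=\big(\zeta m+(1-\zeta)u\big)\,\mathbb P(U=u).$$

Let $V$ be an unbiased random rounding of $\zeta m+(1-\zeta)U$ to an adjacent integer. The pair is balanced, both variables have mean $m$, and

$$\operatorname{Var}U=m/\zeta,\qquad\operatorname{Var}V=(1-\zeta)^2m/\zeta+O(1).$$

The variances differ by $(2-\zeta)m+O(1)$. For the Poisson pair that defines $\rho$, they differ by only $m$. This is the source of the factor two.

The logarithmic moment generating function of $U$ is $m$ times a fixed function analytic near $0$. Hence the moment generating functions of $(U-m)/\sqrt m$ and $(V-m)/\sqrt m$ converge pointwise to those of centered normal laws, with variances $1/\zeta$ and $(1-\zeta)^2/\zeta$. The same holds for $(N_m-m)/\sqrt m$, with variance $1$.

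**Part (i).** Let $Q(y)=yq(y)$, so that $c(x)=KQ(x/K)$. For $v\ge1$,

$$\mathbb E N_v^{j+1}=v^{j+1}+\tbinom{j+1}2v^j+O(v^{j-1}),$$

with no error term when $j\le1$. Since $q(0)>0$, it follows uniformly in $v\ge1$ that

$$\frac{\mathbb E\,c(N_v)}{c(v)}=1+\frac{Q''(v/K)}{2K\,q(v/K)}+O(K^{-2}).$$

This gives the expansion of $\rho$. Theorem 1(iii) then gives the upper bound on $\lambda$, attained by the marginal cost toll.

For the lower bound, fix $y>0$ and take $m=yK$. For $X\in\{U,V\}$, the $j$-th central moment is $O(K^{j/2})$. Taylor expansion gives

$$\mathbb E\,c(X)=KQ(y)+\frac{Q''(y)\operatorname{Var}X}{2K}+O(K^{-1/2}).$$

By Lemma 2, $\liminf K(\lambda-1)\ge(1-\zeta/2)Q''(y)/q(y)$. Let $\zeta\to0$ and take the supremum over $y$.

**Part (ii), lower bounds.** Fix $\eta\in(0,1)$. Take $m=\lceil(1+\eta)K\rceil$ and $\theta'=\theta/\sqrt{1+\eta}$. Since $(m/K)^d\to\infty$, the ratio $c(m+z\sqrt m)/c(m)$ converges to $e^{\theta'z}$ locally uniformly in $z$. For large $K$ it is at most $e^{2\theta|z|}$, so convergence of the moment generating functions gives uniform integrability. Therefore

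$$\frac{\mathbb E\,c(N_m)}{c(m)}\to e^{\theta'^2/2},\qquad\frac{\mathbb E\,c(U)}{\mathbb E\,c(V)}\to e^{\theta'^2(1-\zeta/2)}.$$

Apply Lemma 2 and let $\zeta,\eta\to0$.

**Part (ii), upper bounds.** We have $\mathbb E\,c(N_v)/c(v)=\mathbb E\,\ell_K(N_v+1)/\ell_K(v)$. Uniformly over real $v\ge(1-\eta)K$,

$$\mathbb E\Big(\frac{N_v+1}v\Big)^d\le\mathbb E\,e^{d(N_v+1-v)/v}=e^{d/v+v(e^{d/v}-1-d/v)}\le e^{\theta^2/(2(1-\eta))}+o(1).$$

For smaller $v$, monotonicity gives $\mathbb E\,\ell_K(N_v+1)\le1+O((1-\eta)^d)\to1$. Letting $\eta\to0$ proves $\limsup\rho\le e^{\theta^2/2}$.

Pigou's toll corresponds to $F=c'$, for which

$$L_F(u,v)=v+K^{-d}A,\qquad A=(d+1)v(u+1)^d-du^{d+1}.$$

If $v=0$, then $A\le0$. For $v\ge1$, the maximum of $A$ over real $u\ge0$ is attained where $u^d=v(u+1)^{d-1}$. At that point, Bernoulli's inequality gives $v=(u+1)(1-\frac1{u+1})^d\ge u+1-d$. By the AM–GM inequality,

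$$A=v(u+1)^{d-1}(u+1+d)\le v(u+2)^d\le v(v+d+1)^d .$$

So $F$ is a $\mu$-certificate with $\mu=\sup_{v\ge1}\ell_K(v+d+1)/\ell_K(v)$. For $v\ge(1-\eta)K$, this ratio is at most $e^{d(d+1)/v}\le e^{\theta^2/(1-\eta)}+o(1)$. For smaller $v$, its numerator tends to $1$ uniformly. Letting $\eta\to0$ gives $\limsup\mu\le e^{\theta^2}$. ∎

## 4. Proof of Theorem 3

Let $p=d+1$, $D=p/\ln p$, $c(u)=u^p$ and $J(y)=y^p/y!$. Dobiński's formula states that $\sum_yJ(y)=eB_p$.

Write $y=\sigma D$. Stirling's formula gives $\ln y!=\sigma p+o(p)$ uniformly for $\sigma\le10$, and $\ln y!\ge(1-o(1))\sigma p$ uniformly for $\sigma\ge10$. In particular,

$$\ln J(y)=p\big(\ln D+\ln\sigma-\sigma+o(1)\big)\qquad(0<\sigma\le10).\tag{6}$$

Thus $J$ is maximized at some $y^*=(1+o(1))D$. For large $p$ and $y\ge p$ we have $J(y+1)\le J(y)/2$. Hence $J(y^*)\le eB_p\le(p+2)J(y^*)$, and $\ln B_p=p(\ln D-1+o(1))$.

**Lower bound.** Let $k$ be the least integer with $k!\ge2^p$, so that $k=(\ln2+o(1))D$. Let $\mathbb P(U=u)$ be proportional to $2^{(u-k)_+}/u!$. Set $V=1$ if $U<k$ and $V=2$ otherwise. This pair is balanced.

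With the unnormalized weights, the sum of $c(V)$ is at most $e+2^pe^2/k!\le e+e^2$. The sum of $c(U)$ is at least $2^{y^*-k}J(y^*)$. Lemma 2 gives

$$\lambda_d\ge B_p\,2^{(1-\ln2+o(1))D}.$$

**Upper bound.** Define

$$j_u=\lfloor(u!)^{1/d}\rfloor,\qquad\pi(y)=\frac{j_0\cdots j_{y-1}}{y!},\qquad\mu=(2e)^p+2\sum_{y=1}^p\pi(y)y^p .$$

Set $F(u)=2u^d$ for $u\ge p$. For $1\le u<p$, define $F$ backwards by $uF(u)=u^p+j_uF(u+1)$.

Multiplying this recursion by $\pi(u)$ and telescoping shows that $u\pi(u)F(u)\le\mu$ for $1\le u\le p$. Since $\pi(u+1)\ge1/(u+1)!$, we get $F(u+1)\le\mu\,u!$ for $0\le u<p$. We now check that $F$ is a $\mu$-certificate.

- If $u=0$, then $L_F=vF(1)\le\mu v^p$.
- If $1\le u<p$, then $L_F=(v-j_u)F(u+1)$. This is positive only when $v>j_u$. In that case $u!<v^d$, so $L_F\le\mu v^p$.
- If $u\ge p$, then $(u+1)^d\le eu^d$, so $L_F\le u^d(2ev-u)\le(2ev)^p$.

It remains to estimate $\mu$. For $y\le p$, convexity of $i\mapsto\ln i!$ gives

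$$\sum_{i<y}\ln j_i\le\frac{y-1}{2d}\ln y!\le\frac12\ln y! .$$

For $\sigma\ge10$ and large $p$, it follows that

$$\ln(\pi(y)y^p)\le p(\ln D+\ln\sigma-0.45\sigma)\le p(\ln D-2).$$

For $\sigma\le10$ we have $\sum_{i<y}\ln j_i=O(D)=o(p)$, so Eq. (6) also holds for $\pi(y)y^p$.

Fix $\eta>0$ with $1+\eta<\ln3$. By these estimates, the terms with $\sigma>1+\eta$ contribute $o(B_p)$ to $\mu$, and so does $(2e)^p$.

For $i\le(1+\eta)D$ and large $p$ we have $j_i\le2$. Moreover $j_i=1$ unless $i\ge(\ln2-o(1))D$. The remaining terms therefore satisfy

$$\pi(y)y^p\le2^{(1+\eta-\ln2+o(1))D}J(y).$$

Summing over $y$ and letting $\eta\to0$ gives $\mu\le B_p\exp((\kappa+o(1))D)$.

Finally, for each $\eta>0$ the bound $B_p\exp((\kappa+\eta)D)$ increases to infinity for $p\ge3$. For large $d$ it therefore covers the monomials of all degrees up to $d$, the constant latency having the certificate $F=1$. The certificate inequality is linear in $(c,F)$, so nonnegative combinations give certificates for all polynomials of degree at most $d$. Lemma 1 and $D\sim d/\ln d$ complete the proof. ∎
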